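# A sharp complexity threshold for the SPREAD constraint on a fixed number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *SPREAD* constraint links integer variables to their mean $\mu$ and their standard deviation $\sigma$. The propagators of Schaus, Deville, Dupont and Régin [2] work on a continuous relaxation. We study how far they can be strengthened when the number of variables is fixed and the domains are intervals written in binary. We show that consistency is NP-complete already for three variables and a given mean, and we locate the exponent at which this hardness appears. If the domain of $\sigma$ has length at least $5(\sigma^{\max})^{-1/3}$, then exact bounds on the variables and on the mean can be computed in polynomial time, for any fixed number of variables. For any $\varepsilon>0$, a length of at least $(\sigma^{\max})^{-1/3-\varepsilon}$ leaves the problem NP-complete on three variables. Unless P = NP, the same exponent gives the best accuracy with which $\sigma^{\max}$ can be narrowed in polynomial time.

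## 1 Introduction

The constraint $SPREAD(X,\mu,\sigma)$ of Pesant and Régin [1] holds when the values of $X=\{x_1,\dots,x_n\}$ have mean $\mu$ and standard deviation $\sigma$. The propagators of [2] filter $X$ and $\mu$ and narrow $\sigma$ in $O(n^2)$ operations. They make three concessions. Integer domains are relaxed to real intervals, the lower bound of $\sigma$ is not used to filter $X$, and the largest possible standard deviation is only estimated. We ask how much of what is conceded can be recovered in polynomial time.

Later work obtained integer bound consistency for a given mean and an upper bound on $\sigma$ [3], propagation with explanations for a variable mean [4], and domain consistency in pseudo-polynomial time [5]. The known obstacle to going further is the NP-hardness of variance maximization [2, 6]. This obstacle requires many variables: when $n$ is fixed, the maximum is found by inspecting a constant number of vertices. In fact, any quadratic function can be optimized over the integer points of a polytope of fixed dimension in polynomial time [11]. These results leave open the case where $n$ is fixed and $\sigma$ is bounded on both sides.

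The closest hardness results come from number theory. Manders and Adleman [7] proved that finding a small square root modulo an integer is NP-complete. Hardness in fixed dimension is also known for bound propagation on linear and squaring constraints [8], and for the region between two parabolas [9]. These problems have arbitrary coefficients in their input, whereas an instance of *SPREAD* consists of bounds alone. Parzanchevski and Sarnak [10, Theorem 2.2] proved, by a randomized reduction, that finding a point of $\mathbb Z^2$ exactly on an arc of a circle is NP-complete. That result is analogous to a domain of length zero for $\sigma$. Our reduction is deterministic, and it works for domains almost as long as those that our algorithm can handle.

Section 2 gives the notations and the results we rely on.

Section 3 proves NP-completeness for every fixed $n\ge3$ and $\mu=0$, even when the domain of $\sigma$ has length at least $(\sigma^{\max})^{-1/3-\varepsilon}$.

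Sections 4 and 5 prove that the exponent $1/3$ cannot be lowered unless P = NP. For a length of at least $5(\sigma^{\max})^{-1/3}$, Section 4 shows that two suitably placed assignments whose variance is slightly too small imply that a solution exists. Section 5 derives from this an exact propagator for the bounds of $X$ and $\mu$, which is polynomial for fixed $n$.

Section 6 applies both results to the narrowing of $\sigma^{\max}$, the problem of Section 6 of [2].

## 2 Background

An *instance* consists of:

- an integer interval $D(x_i)=[x_i^{\min},x_i^{\max}]$ for $1\le i\le n$;
- intervals $[\mu^{\min},\mu^{\max}]$ and $[\sigma^{\min},\sigma^{\max}]$ with rational bounds, where $0\le\sigma^{\min}\le\sigma^{\max}$ and $\sigma^{\max}>0$.

All numbers are written in binary. For a vector $x$ with mean $\mu$ and standard deviation $\sigma$, we write
$$\pi(x)=\sum_{i=1}^n(x_i-\mu)^2=n\sigma^2 .$$
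We also set $A=n(\sigma^{\min})^2$ and $B=n(\sigma^{\max})^2$. A *solution* is an integer assignment within the domains whose mean lies in $[\mu^{\min},\mu^{\max}]$ and which satisfies $A\le\pi(x)\le B$. An instance with a solution is *consistent*. Deciding consistency is in NP.

**Definition 1 (Wide instance).** *Let $\delta=\sigma^{\max}-\sigma^{\min}$. An instance is* wide *if $\delta\ge5(\sigma^{\max})^{-1/3}$.*

For example, an instance with $\sigma^{\max}\ge125$ is wide as soon as $\delta\ge1$. Even for a wide instance, it is not enough to compare the domain of $\sigma$ with the smallest and the largest attainable values.

*Example 1 (A gap).* Let $\mu=0$, $D(x_1)=[20000,20001]$ and $D(x_2)=D(x_3)=[-10100,-9900]$. Then $\pi(x)=\frac32x_1^2+\frac12(x_2-x_3)^2$. This is at most $600\,020\,000$ when $x_1=20000$, and at least $600\,060\,002$ when $x_1=20001$. The instance with $\sigma\in[14142.4,14142.8]$ is wide and inconsistent, although standard deviations on both sides of this interval are attained.

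We use three known results.

**Theorem 1 (Quadratic congruences).** [7] *Given natural numbers $\alpha,\beta,\gamma$, it is NP-complete to decide whether some integer $s$ satisfies $0\le s\le\gamma$ and $s^2\equiv\alpha\pmod\beta$.*

**Theorem 2 (Convex integer programs).** [13, 14] *Fix $n$. Given inequalities $f(x)\le0$, where each $f$ is a convex polynomial of degree at most two in $n$ variables with rational coefficients, one can find an integer solution, or show that none exists, in polynomial time.*

The third is Minkowski's theorem in the plane. A compact convex set that is symmetric about the origin and has area at least $4\Delta$ contains a nonzero point of any lattice of determinant $\Delta$.

## 3 Hardness of the propagation from $\mu$ and $\sigma$ to $X$

With three variables and a given mean, the solutions are lattice points between two concentric circles. We choose a very skewed basis of this lattice. In that basis, a short arc of a large circle is almost the parabola $s^2=\alpha+\beta t$ of Theorem 1.

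**Theorem 3 (Hardness on three variables).** *Fix $n\ge3$ and $\varepsilon>0$. Consistency is NP-complete, under deterministic many-one reductions, for instances with $n$ variables, $\mu=0$ and*
$$\delta\ge(\sigma^{\max})^{-1/3-\varepsilon}.$$
*This remains true if we also require $\sigma^{\max}\ge 2$ and $\delta\ge(\sigma^{\max})^{-1/3}\,2^{-(\log_2\sigma^{\max})^{\varepsilon}}$.*

*Proof.* Let $\alpha,\beta,\gamma$ be as in Theorem 1. We may assume $\beta\ge2$ and $0\le\alpha,\gamma<\beta$. Set
$$\ell=\lceil\log_2(24n\beta^2)\rceil,\qquad j=\lceil1/\varepsilon\rceil,\qquad K=4^{\ell^j},\qquad N=K^2+K+1 .$$
These numbers have polynomial length, and $K\ge24n\beta^2$. Since $K\equiv1\pmod3$, the number $N$ is divisible by 3.

*The instance.* Consider three integer vectors whose coordinates sum to zero:
$$v=(1,K,-K-1),\qquad w=(0,1,-1),\qquad P=\frac{\beta N}{3}\,(2K+1,\,-K-2,\,1-K).$$
Their scalar products are
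$$v\cdot v=2N,\qquad v\cdot w=2K+1,\qquad w\cdot w=2,$$
$$P\cdot v=0,\qquad P\cdot w=-\beta N,\qquad P\cdot P=\tfrac23\beta^2N^3 .$$
Fix $\mu=0$ and $x_4=\dots=x_n=0$, and take
$$D(x_1)=P_1+[0,\gamma],\qquad D(x_2)=P_2+[0,K\beta],\qquad D(x_3)=P_3+[-K\beta-\gamma,0].$$
Let $\pi_0=P\cdot P+2N\alpha$, so that $\pi_0\ge N^3$. By bisection, compute in polynomial time rational bounds for $\sigma$ such that
$$\pi_0-N\le A\le\pi_0-N/2,\qquad \pi_0+N/2\le B\le\pi_0+N .$$

The assignments with mean zero are exactly those with $(x_1,x_2,x_3)=P+sv+tw$, where $s,t$ are integers, $0\le s\le\gamma$ and $0\le Ks+t\le K\beta$. For such an assignment,
$$\pi(x)-\pi_0=2N(s^2-\alpha-\beta t)+2t\xi,\qquad\text{where }\xi=(K+1)s+(Ks+t). \tag{1}$$
The bounds on $s$ and on $Ks+t$ give
$$0\le\xi\le3K\beta\le\frac{N}{8\beta}. \tag{2}$$

*From a root to a solution.* Suppose $s^2-\alpha=\beta t$ with $0\le s\le\gamma$. Then $0\le t<\beta$, hence $0\le Ks+t\le K\beta$. By (1) and (2), the corresponding assignment satisfies
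$$\pi_0\le\pi(x)\le\pi_0+N/2, \tag{3}$$
so it is a solution.

*From a solution to a root.* Suppose that an assignment with mean zero satisfies $|\pi(x)-\pi_0|\le N$, as every solution does. By (1),
$$2|t|(\beta N-\xi)\le2N|s^2-\alpha|+N\le2N\beta^2 .$$
By (2) we have $\beta N-\xi\ge\beta N/2$. Thus $|t|\le2\beta$, and (2) now gives $|2t\xi|\le N/2$. Returning to (1), we get $2N|s^2-\alpha-\beta t|\le3N/2$. The integer $s^2-\alpha-\beta t$ is therefore zero.

*Length of the domain of $\sigma$.* We have $B-A\ge N$ and
$$(\sigma^{\max})^2\le B\le\tfrac23\beta^2N^3+2\beta N\le\beta^2N^3 .$$
Consequently
$$\delta=\frac{B-A}{n(\sigma^{\min}+\sigma^{\max})}\ \ge\ \frac{N}{2n\sigma^{\max}}\ \ge\ \frac{(\sigma^{\max})^{-1/3}}{2n\beta}\ \ge\ (\sigma^{\max})^{-1/3}\,2^{-\ell}. \tag{4}$$
Moreover $(\sigma^{\max})^2\ge N^3/n\ge K^2$, so $\log_2\sigma^{\max}\ge\ell^j\ge j\ell$. Hence $\ell\le\varepsilon\log_2\sigma^{\max}$ and $\ell\le(\log_2\sigma^{\max})^\varepsilon$. Both claimed bounds follow from (4). □

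A propagator that achieves integer bound consistency fails exactly on the inconsistent instances. Unless P = NP, no such propagator runs in polynomial time, even for $n=3$.

*Example 2 (Encoding a congruence).* Take $s^2\equiv2\pmod7$ with $\gamma\le 3$. The equivalence between roots and solutions only needs $K\ge24\beta^2$ and $K\equiv1\pmod 3$, so let $K=1600$. Then $N=2\,561\,601$ and
$$\pi(x)-\pi_0=5\,123\,202\,(s^2-2-7t)+6402\,st+2t^2 .$$
For $\gamma=3$, the pair $(s,t)=(3,1)$ gives $\pi(x)-\pi_0=19\,208$ and is a solution. For $\gamma=2$, the domain of $x_1$ loses one value and the instance becomes inconsistent.

## 4 Study of wide instances

In this section $n\ge3$ and the instance is wide. We proceed in three steps.

1. We treat the sum of the variables as one more variable.
2. Ignoring the domains, we show that a variance that is too small can be corrected by a short move of any three variables.
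3. We cut the domains into cells, and show that two nearly feasible points in one cell leave enough room for a correction.

Let $T=(4B)^{1/6}$. Since the instance is wide,
$$B-A\ge n\sigma^{\max}\delta\ge5n^{2/3}B^{1/3}\ge10B^{1/3}.$$
In particular $B\ge10^{3/2}$. We will use the consequences
$$A+6T^2\le B,\qquad T^3=2\sqrt B,\qquad T\ge\sqrt2 . \tag{5}$$

**The sum as a variable.** Let $x_0=-\sum_{i=1}^nx_i$, with the integers of $[-n\mu^{\max},-n\mu^{\min}]$ as its domain. We assume this domain is nonempty, since otherwise the instance is inconsistent.

From now on, vectors have coordinates $0,\dots,n$ that sum to zero. Let $\mathcal L$ be the set of such integer vectors, and let $\|z\|=\max_{0\le i\le n}|z_i|$. Define
$$\langle x,z\rangle=\sum_{i=1}^nx_iz_i-\frac{x_0z_0}{n},$$
so that $\pi(x)=\langle x,x\rangle$. Put $\hat x_i=x_i$ for $i\ge1$ and $\hat x_0=-x_0/n$. Then $\langle x,z\rangle=\sum_{i=0}^n\hat x_iz_i$. As the coordinates of $z$ sum to zero, every index $a$ satisfies
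$$\langle x,z\rangle=\sum_{i\ne a}(\hat x_i-\hat x_a)z_i . \tag{6}$$

**Lemma 1 (Size of $\pi$).** *For every real vector $z$ with sum zero:*

1. *$0\le\pi(z)\le n\|z\|^2$;*
2. *if $z$ has at most three nonzero coordinates, then $\pi(z)\ge\|z\|^2/6$;*
3. *if $z$ has a zero coordinate, then $\pi(z)\ge\|z\|^2/(2n^2)$.*

*Proof.* Let $Q=\sum_{i\ge1}z_i^2$. Part 1 follows from $0\le\pi(z)\le Q$. If $z_0=0$, then $\pi(z)=Q\ge\|z\|^2$ and the other parts hold. So assume $z_0\ne0$.

In part 2, at most two of $z_1,\dots,z_n$ are nonzero, so $z_0^2\le2Q$. Thus $\|z\|^2\le2Q$ and $\pi(z)\ge(1-2/n)Q\ge Q/3$.

In part 3, there are $i,j\ge1$ with $|z_i|\ge\|z\|/n$ and $z_j=0$. The squared deviations of these two coordinates from the mean add up to at least $z_i^2/2$. □

**Moving three variables.** Bambah and Chowla [15] find a lattice point near a circle by following a lattice line that is almost tangent to it. We need such a point near a prescribed place. We therefore choose the direction of the line by Diophantine approximation, a classical device in the Gauss circle problem.

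**Lemma 2 (Correction on three variables).** *Let $x\in\mathcal L$ with $H=A-\pi(x)\ge0$, and let $J$ be a set of three indices. There is a vector $z\in\mathcal L$, zero outside $J$, such that*
$$A\le\pi(x+z)\le A+6T^2\qquad\text{and}\qquad\sqrt{\pi(z)}\le\sqrt H+\sqrt2\,T .$$

*Proof.* Let $E$ be the plane of real vectors that have sum zero and vanish outside $J$. By Lemma 1(2), $\langle\cdot,\cdot\rangle$ is a scalar product on $E$. We measure lengths and areas with it and write $|y|=\sqrt{\pi(y)}$. The lattice $\Gamma=E\cap\mathcal L$ has a basis of two vectors whose nonzero entries are $1$ and $-1$. They have length at most $\sqrt2$, so $\Gamma$ has determinant $\Delta\le2$.

Let $p\in E$ satisfy $\langle p,y\rangle=\langle x,y\rangle$ for all $y\in E$. Then
$$\pi(x+y)=\pi(x-p)+|p+y|^2\qquad(y\in E).$$
Define $r\ge 0$ by $r^2=A-\pi(x-p)=|p|^2+H$. By (5), $2r\le T^3$. We look for a point of $p+\Gamma$ on or just outside the circle of radius $r$ centered at the origin.

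Consider the rectangle centered at the origin with half-side $2/T$ parallel to $p$ and half-side $T$ orthogonal to $p$. If $p=0$, any orientation will do. Its area is $8\ge4\Delta$. By Minkowski's theorem it contains a nonzero $e\in\Gamma$, which we may take primitive. By (5),
$$|\langle p,e\rangle|\le2r/T\le T^2,\qquad |e|^2\le T^2+4/T^2\le2T^2 .$$

Replacing $e$ by $-e$ if needed, choose orthonormal coordinates in which $e=(|e|,0)$ and $p=(\tau,\rho_0)$ with $\tau,\rho_0\ge0$. Then $\tau|e|\le T^2$. The set $p+\Gamma$ lies on the horizontal lines of heights $\rho_0+m\Delta/|e|$, $m\in\mathbb Z$, with points spaced $|e|$ apart on each line.

Let $\rho$ be the largest of these heights with $\tau^2+\rho^2\le r^2$. Put $h=\sqrt{r^2-\rho^2}$ and $y=(h,\rho)$, a point of the circle. Since $h\ge\tau\ge0$ and $\rho\ge\rho_0\ge0$,
$$|y-p|^2=(h-\tau)^2+(\rho-\rho_0)^2\le h^2-\tau^2+\rho^2-\rho_0^2=H .$$
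Let $\rho_*=\sqrt{r^2-\tau^2}$. The choice of $\rho$ gives $0\le\rho_*-\rho<\Delta/|e|$. Hence $h^2-\tau^2=\rho_*^2-\rho^2\le2r\Delta/|e|$, and
$$h^2|e|^2\le T^4+2r\Delta|e|\le(1+2\sqrt2)\,T^4\le4T^4 .$$

Choose $0\le\theta<1$ such that $y+\theta e=p+z$ with $z\in\Gamma$. Then $|z|\le\sqrt H+\sqrt2\,T$, and
$$\pi(x+z)-A=|p+z|^2-r^2=2\theta h|e|+\theta^2|e|^2\in[0,6T^2].\qquad\square$$

**Cells.** The move of Lemma 2 may leave the domains. To control it, we group points by the order of magnitude of their distances to the bounds. This idea comes from the study of integer hulls [12], and related cells are used for quadratic minimization in [11]. Here we also group by the differences $\hat x_i-\hat x_j$.

Let $\lambda=24n^4$. Partition the nonnegative integers into consecutive *blocks* $[t,\,t+\lfloor t/\lambda\rfloor]$, starting from $t=0$. Partition the negative integers symmetrically. Two integers $y,y'$ in the same block satisfy $\lambda|y'-y|\le|y|$.

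**Definition 2 (Cell).** *Consider the following integer-valued functions on $\mathcal L$, for $0\le i,j\le n$:*
$$x_i-x_i^{\min},\qquad x_i^{\max}-x_i,\qquad n(\hat x_i-\hat x_j).$$
*A* cell *is specified by one block for each function. It consists of the points of $\mathcal L$ within the domains at which every function takes a value in its block.*

If $x$ and $x+d$ belong to the same cell, then for all $i,j$,
$$x_i^{\min}+\lambda|d_i|\le x_i\le x_i^{\max}-\lambda|d_i|, \tag{7}$$
$$|\hat x_i-\hat x_j|\ge\lambda|\hat d_i-\hat d_j| . \tag{8}$$

**Lemma 3 (Two near misses give a solution).** *Assume that one of $D(x_0),\dots,D(x_n)$ is a single value. Let $x\ne x'$ belong to the same cell, and let $V=\|x'-x\|$. If $\pi(x)$ and $\pi(x')$ both lie in $[A-4nV^2,\,A)$, then the instance is consistent.*

*Proof.* Let $d=x'-x$. This vector has a zero coordinate, and $2\langle x,d\rangle=\pi(x')-\pi(x)-\pi(d)$. Lemma 1 therefore gives
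$$\frac{V^2}{2n^2}\le\pi(d)\le nV^2,\qquad |2\langle x,d\rangle|\le5nV^2 . \tag{9}$$
By (5) and (7), it suffices to find $z\in\mathcal L$ with $A\le\pi(x+z)\le A+6T^2$ and $|z_i|\le\lambda|d_i|$ for every $i$.

*Case 1: $n^2V\le T$.* Choose $e=\pm d$ with $\langle x,e\rangle\ge0$. By (9), $\pi(x+2n^2e)\ge\pi(x)+2n^2V^2\ge A$. Let $m\le2n^2$ be the least positive integer with $\pi(x+me)\ge A$. The step from $m-1$ to $m$ increases $\pi$ by
$$2\langle x,e\rangle+(2m-1)\pi(d)\le5nV^2+4n^3V^2\le5n^3V^2\le6T^2 .$$
Since $m\le\lambda$, we can take $z=me$.

*Case 2: $T<n^2V$.* We first select the three variables to move. Choose $a$ with $|d_a|=V$. The other $n$ coordinates sum to $-d_a$, so some $b\ne a$ has $|d_b|\ge V/n$. Write $g_i=\hat x_i-\hat x_a$. Choose $k\notin\{a,b\}$ maximizing $|g_kd_k|$, and call this maximum $M$.

By (6) and (9),
$$|g_bd_b|\le|\langle x,d\rangle|+(n-1)M\le3nV^2+nM .$$
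Next apply (6) to $\langle d,d\rangle$, and use (8) and (9):
$$12n^2V^2\le\lambda\pi(d)\le\sum_{i\ne a}|g_id_i|\le3nV^2+2nM .$$
These two displays imply
$$M\ge V^2,\qquad |g_bd_b|\le4nM . \tag{10}$$

Let $z$ be given by Lemma 2 for $x$ and $J=\{a,b,k\}$. Here $H\le4nV^2\le n^4V^2/4$, so $\sqrt{\pi(z)}\le2n^2V$. Lemma 1(2) gives $\|z\|\le5n^2V$. Hence
$$|z_a|\le5n^2|d_a|\le\lambda|d_a|,\qquad |z_b|\le5n^3|d_b|\le\lambda|d_b| .$$

It remains to bound $z_k$, for which there may be much less room. Both $\pi(x+z)-\pi(x)$ and $\pi(z)$ lie in $[0,7n^4V^2]$, and their difference is $2\langle x,z\rangle$. So $|\langle x,z\rangle|\le4n^4V^2$. By (6), $\langle x,z\rangle=g_bz_b+g_kz_k$. With (10), this gives
$$|g_kz_k|\le4n^4V^2+5n^3|g_bd_b|\le24n^4M=\lambda|g_kd_k| .$$
As $M>0$, we have $g_k\ne0$, and therefore $|z_k|\le\lambda|d_k|$. □

## 5 Propagation from $\sigma$ to $X$ and $\mu$

The only nonconvex condition on a solution is $\pi(x)\ge A$. Within a cell, we relax it to a linear inequality that is valid at distance at most $U$ from a center $c$. If the relaxation has two distant points, Lemma 3 proves consistency. Otherwise we can halve $U$.

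For a cell $C$, a point $c\in\mathcal L$ and an integer $U\ge0$, define
$$S(C,c,U)=\{x\in C:\ \|x-c\|\le U,\ \ \pi(x)\le B,\ \ \pi(c)+2\langle c,x-c\rangle\ge A-nU^2\}.$$
Let $U_0$ be one plus the largest absolute value of a bound of $D(x_0),\dots,D(x_n)$.

**Algorithm 1:** SearchCell($C$)

**Data:** a cell $C$ of a wide instance with $n\ge3$, in which some $D(x_i)$, $0\le i\le n$, is a single value

**Result:** *true* only if the instance is consistent; *false* only if $C$ contains no solution

```
c ← 0;  U ← U_0
loop
    if S(C,c,U) is empty then return false
    choose x in S(C,c,U)
    if π(x) ≥ A then return true
    if some x' in S(C,c,U) has ‖x' − x‖ > U/2 then return true
    c ← x;  U ← ⌊U/2⌋
end
```

**Theorem 4 (Exact propagation on wide instances).** *Fix $n$. For wide instances with $n$ variables, consistency can be decided in polynomial time. The smallest and largest values of each $x_i$ and of $\mu$ over all solutions can also be computed in polynomial time. For $n\le2$, the same holds for all instances.*

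*Proof.* For $n=1$ the standard deviation is zero, and for $n=2$ it is $|x_1-x_2|/2$. Consistency then reduces to at most two integer linear programs in fixed dimension. Now let $n\ge3$.

*Fixing one coordinate.* Adding $(-n,1,\dots,1)$ to a vector does not change $\pi$. Starting from any solution, repeat this addition as long as the result stays within the domains. The last solution obtained has $x_i=x_i^{\max}$ for some $i\ge1$, or has $x_0<x_0^{\min}+n$. It is thus enough to decide at most $2n$ wide instances, each with one domain reduced to a single value. For each of them, we run Algorithm 1 on every cell. We report consistency if some call returns *true*.

*Correctness of Algorithm 1.* For $\|x-c\|\le U$, Lemma 1(1) gives
$$0\le\pi(x)-\bigl(\pi(c)+2\langle c,x-c\rangle\bigr)=\pi(x-c)\le nU^2 . \tag{11}$$
The loop maintains the invariant that every solution in $C$ is within distance $U$ of $c$. This holds initially. Whenever it holds, (11) shows that all these solutions belong to $S(C,c,U)$. The answer *false* is therefore correct. If the last line of the loop is reached, all points of $S(C,c,U)$ are within distance $\lfloor U/2\rfloor$ of $x$, so the invariant is preserved.

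Suppose the algorithm returns *true*. If $x$ or $x'$ is a solution, the answer is correct. Otherwise, by (11), both $\pi(x)$ and $\pi(x')$ lie in $[A-nU^2,A)$. As $V=\|x'-x\|>U/2$, Lemma 3 applies and the instance is consistent.

*Running time.* When $U=0$, any point of $S(C,c,U)$ is a solution. The loop thus stops after $O(\log(2U_0))$ iterations. Once $x_0$ is eliminated, $S(C,c,U)$ is described by linear inequalities and one convex quadratic inequality, all of polynomial size. We find $x$ by one application of Theorem 2. We search for $x'$ by $2(n+1)$ further applications, each with one added inequality $\pm(x_i'-x_i)\ge\lfloor U/2\rfloor+1$.

Within the domains, the $O(n^2)$ functions of Definition 2 have absolute value at most $2nU_0$. The left ends of successive positive blocks grow by a factor greater than $1+1/\lambda$, so each function meets $O(\lambda\log(2nU_0))$ blocks. The number of cells to enumerate is $(n\log(2U_0))^{O(n^2)}$, which is polynomial for fixed $n$.

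*Bounds.* Shrinking a domain $D(x_i)$ preserves wideness. Binary search with the consistency test therefore finds the extreme values of each $x_i$. The case $i=0$ gives those of $\mu$. □

The restriction to fixed $n$ cannot be dropped unless P = NP, as the argument of [6] shows. Take $\mu=0$ and $D(x_i)=[-a_i,a_i]$. Choose $\sigma^{\min}$ so that $\sum a_i^2-1<A\le\sum a_i^2$, and choose $\sigma^{\max}$ large enough to make the instance wide. The solutions are exactly the partitions of the positive integers $a_i$ into two parts of equal sum.

## 6 Narrowing of $\sigma$

The algorithm of [2, Section 6] bounds the maximal variance without using the current value of $\sigma^{\max}$. The strongest valid narrowing replaces $\sigma^{\max}$ by the largest standard deviation $\sigma^*$ of a solution. We now determine, up to the exponent, how closely $\sigma^*$ can be approached. No wideness assumption is made in this section.

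**Definition 3 (Accuracy).** *An algorithm narrows $\sigma$* with accuracy $\eta$ *if, on every consistent instance, it returns a rational number $\bar\sigma$ with $\sigma^*\le\bar\sigma\le\sigma^*+\eta$.*

**Theorem 5 (Optimal accuracy).** *Fix $n\ge3$ and $\varepsilon>0$.*

1. *Accuracy $6(\sigma^{\max})^{-1/3}$ is achievable in polynomial time.*
2. *Unless* P = NP*, accuracy $(\sigma^{\max})^{-1/3-\varepsilon}$ is not achievable in polynomial time, even when $\mu=0$ and $\sigma^{\min}=0$.*

*Proof.*

1. On a consistent instance, lowering $\sigma^{\min}$ to zero does not change $\sigma^*$. Compute a rational $\eta$ between $5(\sigma^{\max})^{-1/3}$ and $6(\sigma^{\max})^{-1/3}$. If $\sigma^{\max}\le\eta$, return $\sigma^{\max}$. Otherwise let $\sigma_m=\max(0,\sigma^{\max}-m\eta)$. For every $m\ge1$, the instance with $\sigma\in[\sigma_m,\sigma^{\max}]$ is wide, and it is consistent exactly when $\sigma^*\ge\sigma_m$. By binary search and Theorem 4, find the least $m\ge1$ for which it is consistent. Then $\sigma_m\le\sigma^*\le\sigma_{m-1}$, and we return $\sigma_{m-1}$.

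2. Take the instance built in the proof of Theorem 3 and set $\sigma^{\min}=0$. It is consistent, because $s=t=0$ gives $\pi(x)\le\pi_0\le B$. Let $\tilde\sigma=\sqrt{\pi_0/n}$. If the congruence has a root in $[0,\gamma]$, then $\sigma^*\ge\tilde\sigma$ by (3). If it has none, we showed that no assignment with mean zero has $|\pi(x)-\pi_0|\le N$. Since $B\le\pi_0+N$, we then have $n(\sigma^*)^2<\pi_0-N$. By (4) and the bound on $\ell$ that follows it,
$$\tilde\sigma-\sigma^*>\frac{N}{2n\sigma^{\max}}\ge(\sigma^{\max})^{-1/3-\varepsilon}.$$
An output $\bar\sigma$ with this accuracy therefore satisfies $n\bar\sigma^2\ge\pi_0$ if and only if a root exists. □

Part 2 covers the usual balancing models, which place no lower bound on $\sigma$. For these models and fixed $n$, consistency is polynomial by Theorem 2, but the exact narrowing of $\sigma^{\max}$ is NP-hard.

## 7 Conclusion

For interval domains written in binary, exact propagation of *SPREAD* is polynomial on two variables and NP-hard on three. For every fixed $n\ge3$, a domain for $\sigma$ of length $5(\sigma^{\max})^{-1/3}$ is enough to make the bounds of $X$ and $\mu$ computable in polynomial time. Unless P = NP, no larger exponent than $1/3$ has this property, and the same exponent governs the narrowing of $\sigma^{\max}$.

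The algorithm serves to locate this threshold. The degree of its running time grows with $n$, and we do not propose it as a practical replacement for the propagators of [2]. We leave open whether this degree can be made independent of $n$, and whether the constant 5 can be replaced by every positive constant.
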